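# SGD Finds the Principal Subspace without Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a smooth neural network of fixed size and any depth, trained in all layers by online stochastic gradient descent (SGD), on labels that depend on a few directions of a $d$-dimensional input. For Gaussian inputs and strong weight decay, the first layer of a two-layer network is known to converge to the span of these directions, the *principal subspace*. We prove that neither Gaussianity nor strong decay is needed. Suppose that the inputs are isotropic and sub-Gaussian, and either have independent coordinates or satisfy a Poincaré inequality. Then, for a generic teacher and every positive weight decay, plain SGD from a random initialization reaches the principal subspace with $d\,\mathrm{polylog}(d)$ samples. This covers the hypercube and whitened outputs of Lipschitz generative networks. The loss landscape cannot explain the result, since it can have strict local minima far from the subspace. We show instead that the directions visited by SGD remain nearly Gaussian and nearly independent of every other marginal of the input. Along such directions, the sampling noise alone makes irrelevant weights unstable.

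## 1 Introduction

A common explanation for the sample efficiency of neural networks (NNs) is that training discards the input directions on which the label does not depend. Mousavi-Hosseini, Park, Girotti, Mitliagkas and Erdogdu [MPG+23] made this precise. They proved that $O(d)$ steps of online SGD bring the first layer of a two-layer NN close to the principal subspace. Their theorem requires Gaussian inputs, a weight decay above a fixed threshold, and a frozen second layer. They left the removal of each restriction open.

Tsikouras, Pantis, Mitliagkas and Tzamos [TPMT25] removed the last two at the level of the landscape: when the biases are trained, all second-order stationary points of the population objective lie in the principal subspace. Both arguments rest on Stein's lemma, which characterizes the Gaussian law. It has therefore been unclear whether the phenomenon belongs to NNs or to the Gaussian model.

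There are two reasons to doubt that it extends. First, the landscape theorem is false for inputs as simple as uniform bits (Proposition 1). Second, the available universality theorems follow SGD only for a small multiple of $d\log d$ steps [GJ25]. Leaving one saddle point can take longer, and the fluctuations that cause the escape are not universal.

We show that the phenomenon survives, with all three restrictions removed together. Our contributions are the following.

- **Convergence to the principal subspace** (Theorem 3). For product or Poincaré inputs and any weight decay $\lambda>0$, all but a vanishing fraction of the first $d\,\mathrm{polylog}(d)$ iterates are close to the principal subspace. All layers are trained together. No noise is injected, and nothing is assumed about saddle points or the nondegeneracy of the gradient noise.
- **Two structural results behind the proof.** The errors in Stein's identity form a set of metric entropy $O(d^{2/3})$ (Proposition 2). The row space of the first layer stays almost orthogonal to this set for $d^{1+\alpha}$ steps, and so decouples from the rest of the input (Theorem 4).
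- **Consequences** (Section 4). The trained first layer can be truncated to constant rank at negligible cost. It also identifies the teacher's subspace once the network outperforms all networks of lower rank.

Section 2 describes the model, Section 3 states the main results, Section 4 gives their implications, and Section 5 lists limitations. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathcal W_p$ for the Wasserstein distance. We set $L=\log d$, and $\Gamma\sim\mathcal N(0,I_d)$ is independent of everything else. Constants $c,C$ may depend on $\lambda$ and on the fixed ingredients of Assumptions 1–4. They never depend on $d$, the step size, the horizon or the accuracy. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le CL^CB$. Throughout, $d\ge C$.

### 1.1 Related work

**Discarding irrelevant directions.** The closest works are [MPG+23] and [TPMT25]. From the latter we take the observation that Stein's lemma turns stationarity in the irrelevant weights into negative curvature in the biases. Its algorithmic guarantee concerns perturbed gradient descent on Gaussian inputs. The role of minibatch noise in support identification is studied in [BPP24].

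**SGD beyond Gaussian inputs.** Goldt et al. [GLR+21] conjectured that preactivations remain Gaussian during training. Gheissari and Jagannath [GJ25] proved this for mixtures of product laws, up to $cd\log d$ steps. Single neurons are treated in [ZPB23, You26]. The trajectory bounds of [GJ25, You26] use Grönwall's inequality, which limits their horizon. We need a longer horizon and a stronger property, namely approximate independence from all other low-dimensional marginals. Barzilai and Shamir [BS26] also track the row space of the first layer, assuming a lower bound on the gradient noise.

**Typical projections.** Most projections of a high-dimensional vector are nearly Gaussian [DF84] and have nearly linear regressions [HL93]. We need analogues for projections chosen adaptively by SGD. Measuring complexity by the size of a set of gradients is in the spirit of [Eld18].

**Escaping saddle points.** Standard analyses inject noise [JGN+17], or assume that the noise excites the most negative curvature direction [DKLH18]. We borrow the comparison of two coupled runs from [JGN+17]. Our second run comes from a statistically undetectable change of the input law.

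## 2 Preliminaries: Inputs, Networks and the Principal Subspace

Let $z\in\mathbb R^d$ be random, and let $U\in\mathbb R^{k\times d}$ have orthonormal rows. Let $\omega$ be a latent vector, independent of $z$, whose law does not depend on $d$ and has all moments finite. It contains two subvectors $x_0\in\mathbb R^{k_0}$ and $\mu\in\mathbb R^k$. The input and the label are
$$x=(x_0,\;z+U^\top\mu),\qquad y=g(Uz;\omega).$$
With $k_0=0$ and $\mu=0$, this is the multiple-index model. With $k=0$, the label is an arbitrary noisy function of $k_0$ coordinates, such as a Boolean junta. A random $\mu$ gives mixture models.

The *principal subspace* is $\mathbb S=\mathbb R^{k_0}\times\mathrm{rowspan}(U)$. For $W\in\mathbb R^{m\times(k_0+d)}$, let $W_z$ denote its last $d$ columns. The part of $W$ outside $\mathbb S$ is $W_\perp=W_z(I-U^\top U)$.

**Assumption 1 (Inputs).** We have $\mathbb Ez=0$, $\mathbb Ezz^\top=I$, and $\mathbb Ee^{v\cdot z}\le e^{\nu^2|v|^2/2}$ for all $v$. In addition, one of the following holds:

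- **(P)** $\operatorname{Var}f(z)\le\nu^2\,\mathbb E|\nabla f(z)|^2$ for all smooth $f$.
- **(I)** The coordinates of $z$ are independent.

Case (P) contains the uniform law on the sphere of radius $\sqrt d$. It also contains every isotropic $\nu$-Lipschitz image of a standard Gaussian vector, such as the whitened output of a well-conditioned ReLU generator. Case (I) contains the hypercube.

We measure the failure of Stein's lemma by the *Stein defect*
$$S(w)=\mathbb E\big[(z-\mathrm iw)\,e^{\mathrm iw\cdot z}\big]\in\mathbb C^d,\qquad w\in\mathbb R^d .$$
It vanishes identically exactly when $z$ is Gaussian. Isotropy gives $|S(w)|\le1+|w|$.

**Assumption 2 (Generic teacher).** $|US(w)|\le d^{-1/50}$ whenever $|w|\le d^{1/400}$.

This is automatic if $k=0$ or if $z$ is Gaussian. Appendix A shows that it holds for all but an $\exp(-d^{4/5})$ fraction of matrices $U$. In case (I), it holds whenever the entries of $U$ are at most $d^{-1/30}$ in absolute value.

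The student is $f(Wx+b;a)$. Here $W$ and $b\in\mathbb R^m$ form the first layer, and $a$ collects all deeper parameters. The architecture $f$ does not depend on $d$. Let $\varphi(h,a,u;\omega)\ge0$ be the loss of the prediction $f(h;a)$ against the label $g(u;\omega)$. For $\theta=(W,b,a)$ and $\lambda>0$, put
$$\ell(\theta;z,\omega)=\varphi(Wx+b,a,Uz;\omega)+\tfrac\lambda2\big(|W|^2+|a|^2\big),\qquad \mathcal R(\theta)=\mathbb E\,\ell(\theta;z,\omega).$$
The first-layer biases are trained but not penalized.

**Assumption 3 (Network).** The function $\varphi$ is definable in an o-minimal expansion of the real field, is $C^3$ in $(h,a,u)$, and satisfies $\mathbb E\varphi(0,0,0;\omega)<\infty$. For $a$ in any bounded set, its derivatives in $(h,a,u)$ of orders one to three are bounded by a polynomial in $|\omega|$.

Definability holds for anything built from arithmetic, roots, comparisons, $\exp$, $\log$ and $\mathrm{erf}$ [vdD98, Spe99]. For example, the assumption allows a $\tanh$ or sigmoid first layer followed by any smooth layers of this kind, including GELU and softmax attention. The loss may be square or logistic, with a definable link that is bounded together with three derivatives.

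**Assumption 4 (Initialization).** The entries of $W^0$ are independent $\mathcal N(0,1/d)$, and $(b^0,a^0)$ is fixed.

### 2.1 Warm-Up: The Population Landscape

Suppose that $z$ is Gaussian. Stein's lemma gives $\nabla_{W_\perp}\mathcal R=(\nabla_b^2\mathcal R+\lambda I)W_\perp$. At a critical point with $W_\perp\ne0$, the Hessian in the biases therefore has the eigenvalue $-\lambda$, and the point is a saddle. This is the argument of [TPMT25]. It fails for other inputs.

**Proposition 1.** *Let $k=k_0=0$, $m=1$ and $0<\lambda<1/2$. In each case below, there is a network satisfying Assumption 3 on which SGD with step size $\eta$ keeps $|W_\perp^t|\ge1/2$ for all $t\le T$, with probability at least $1-C\eta^2dT-e^{-cd}$.*

1. *The input is uniform on $\{\pm1\}^d$, and SGD starts at a suitable strict local minimum of $\mathcal R$.*
2. *The input is a suitable isotropic sub-Gaussian vector, and SGD starts as in Assumption 4.*

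A positive result must therefore use the random initialization. It must also use more than isotropy and light tails. The property of the inputs that we exploit is that their Stein defects, which need not be small, have few essentially different values.

**Proposition 2.** *Under Assumption 1, for $R\ge1$ and $0<\delta\le1$, the set $\{S(w):|w|\le R\}$ has a $\delta$-net of cardinality at most $\exp\big(C(R/\delta)^4d^{2/3}\big)$.*

## 3 Convergence of Stochastic Gradient Descent

Online SGD draws an independent sample at each step and sets
$$\theta^{t+1}=\theta^t-\eta\nabla\ell(\theta^t;z_t,\omega_t).$$
Let $n=m+k$ and $\alpha=1/(1600(n+1))$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, and let $\lambda>0$ be arbitrary. Let $d^{-\alpha/10}\le\varepsilon\le1$ and $T\le d^{1+\alpha}/2$. Assume that*
$$\eta\le\frac{c\,\varepsilon^2}{dL^3}\ \text{ in case (P)},\qquad \eta\le\frac{c\,\varepsilon^6}{dL^9}\ \text{ in case (I)}.$$
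*If $t_*$ is uniform on $\{0,\dots,T-1\}$ and independent of the run, then*
$$\mathbb P\big(\|W_\perp^{t_*}\|>\varepsilon\big)\le C\Big(\frac{L^4}{\varepsilon^2\eta T}+\eta^2dT+d^{-\alpha}\Big).\tag{1}$$

**Remark.** The right side of (1) is $O(1/\log d)$ for the choices
$$\text{(P):}\quad \eta=\frac{\varepsilon^2}{dL^6},\ \ T=\Big\lceil\frac{dL^{11}}{\varepsilon^4}\Big\rceil;\qquad\qquad \text{(I):}\quad\eta=\frac{\varepsilon^6}{dL^{10}},\ \ T=\Big\lceil\frac{dL^{15}}{\varepsilon^8}\Big\rceil .$$
With probability $1-o(1)$, all but an $o(1)$ fraction of the iterates are then within $\varepsilon$ of the principal subspace. The same choices leave SGD trapped in both examples of Proposition 1.

The first half of the proof shows that SGD never visits the directions in which the input is detectably non-Gaussian. Let $P_t$ be the orthogonal projector onto the span of the rows of $U$ and $W_\perp^t$.

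**Theorem 4.** *Suppose that Assumptions 1–4 hold, $T\le d^{1+\alpha}$, $\eta\lambda\le1/2$ and $\eta\lambda T\le d^\alpha$. Fix a finite set $\mathcal V$ of unit vectors. With probability at least $1-Cd^{-\alpha}$, the following hold at every $t\le T$ such that $\max_{s\le t}\|W^s_\perp\|\le\exp(d^\alpha)$.*

*(a) For every $A\in\mathbb R^{3n\times d}$ with $\|A\|\le1$, a fresh input $z$ satisfies*
$$\mathcal W_1\big(Az,\;A(P_t\Gamma+(I-P_t)z)\big)\lesssim d^{-2\alpha}.$$

*(b) Every unit vector $e$ in the row space of $W^t_\perp$ satisfies*
$$\max_{v\in\mathcal V}|e\cdot v|\lesssim\sqrt{L\log|\mathcal V|/d}+d^{-2\alpha}.$$

Part (a) says that the component of $z$ seen by the network can be replaced by an independent Gaussian with little effect on *any* low-dimensional marginal. Of Assumption 3, the proof uses only that the backpropagated vector $\nabla_h\varphi$ is definable. Theorem 4 thus also applies to ReLU networks.

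To avoid Grönwall's inequality, we follow the row space of $W_\perp$ instead of the matrix. The leading part of the drift multiplies $W_\perp$ on the left, so it does not move the row space. A determinant identity bounds the total squared rotation of that space. The remaining drift is quadratic in the accumulated error, which allows a polynomial horizon.

For the second half, suppose that SGD rests at a point where $W_\perp e$ is large for a unit vector $e$. We tilt the input law so that its mean moves slightly along $e$. By part (a), this acts like a displacement of the biases along $W_\perp e$, which is a direction of negative curvature. The tilted and untilted runs therefore separate. The tilt is too small to detect from the samples, so the untilted run must itself move with constant probability. Each such move lowers the objective, which limits how often it can occur.

## 4 Implications of Low-Dimensionality

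Work in the setting of Theorem 3. Let $\bar k=k_0+k$, fix $\delta\in(0,1]$, and let $p$ denote the right side of (1). Both corollaries hold on one event of probability at least $1-p-C\eta^2dT/\delta^2$.

### 4.1 Compressibility

**Corollary 5.** *Obtain $\hat\theta$ from $\theta^{t_*}$ by replacing $W^{t_*}$ with its best approximation of rank at most $\bar k$. Then*
$$\mathcal R(\hat\theta)\le\min_{s\le t_*}\mathcal R(\theta^s)+\delta+C\varepsilon .$$

The compressed network is nearly as good as every earlier iterate. Since $\lambda$ is arbitrary, compressibility does not require a penalty strong enough to cause underfitting.

### 4.2 Recovering the Teacher's Subspace

For $\bar k\ge1$, let $\mathcal R_-$ be the infimum of $\mathcal R$ over parameters with $\operatorname{rank}W<\bar k$.

**Corollary 6.** *Suppose that $\mathcal R(\theta^s)\le\mathcal R_--2\delta$ for some $s\le t_*$. Then every unit vector in the span of the top $\bar k$ right singular vectors of $W^{t_*}$ is within $C\varepsilon/\delta$ of $\mathbb S$.*

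For a single-index teacher, any fixed advantage over networks with $W=0$ thus yields the teacher direction to vanishing error. This holds even if the network cannot represent the link.

## 5 Conclusion

Convergence to the principal subspace extends far beyond Gaussian inputs. In this generality it is a property of randomly initialized SGD, and it can fail for local minimizers. The following limitations remain.

- The architecture is fixed as $d$ grows. At large weight decay, [MPG+23] obtains width-independent bounds, a last-iterate guarantee and a better dependence on $\varepsilon$. We do not recover these.
- Theorem 3 excludes ReLU and, in general, unbounded first-layer activations.
- The vector $z$ must be whitened.
- We have not optimized $\alpha$ or the logarithmic factors. The results should be read asymptotically in $d$.

## References

[AN63] S. Agmon and L. Nirenberg. Properties of solutions of ordinary differential equations in Banach space. *Comm. Pure Appl. Math.*, 1963.

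[BPP24] P. Beneventano, A. Pinto and T. Poggio. How neural networks learn the support is an implicit regularization effect of SGD. arXiv:2406.11110.

[BS26] D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

[DF84] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

[DKLH18] H. Daneshmand, J. Kohler, A. Lucchi and T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.

[Eld18] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.

[GJ25] R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.

[GLR+21] S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard and L. Zdeborová. The Gaussian equivalence of generative models for learning with shallow neural networks. *MSML*, 2021.

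[HL93] P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 1993.

[JGN+17] C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[Liu20] Y. Liu. The Poincaré inequality and quadratic transportation-variance inequalities. *Electron. J. Probab.*, 2020.

[MPG+23] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023. arXiv:2209.14863.

[Spe99] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.

[TPMT25] N. Tsikouras, Y. Pantis, I. Mitliagkas and C. Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382.

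[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YC04] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[You26] R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027.

[ZPB23] A. Zweig, L. Pillaud-Vivien and J. Bruna. On single-index models beyond Gaussian data. *NeurIPS*, 2023.

## A Proofs of Section 2

### A.1 Proof of Proposition 2

*Case (I).* Independence and a Taylor expansion give
$$|S_j(w)|\le|\mathbb E(z_j-\mathrm iw_j)e^{\mathrm iw_jz_j}|\lesssim w_j^2 .$$
The set therefore lies in an $\ell_1$ ball of radius $CR^2$. By Maurey's bound [Ver18, Cor. 0.0.4], its entropy at scale $\delta$ is $O(R^4\delta^{-2}L)$.

*Case (P).* Take $e^H\ge2$ vectors $w$ with $|w|\le R$ whose defects are pairwise more than $\delta$ apart. It suffices to bound $H$. The points $p=(w,S(w))\in\mathbb R^{3d}$ have norm at most $3R$.

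**Step 1: a well-spread subset.** Set $\kappa=18R^2/H$. Choose a nonempty subset $\mathcal T$ of these points that minimizes $\mathrm{rad}(\mathcal T)^2-\kappa\log|\mathcal T|$, where $\mathrm{rad}$ is the radius of the smallest enclosing ball. The full set gives a negative value and singletons give zero, so $|\mathcal T|\ge2$. The center $p_0=(w_0,v_0)$ of the ball lies in the convex hull, so $|p_0|\le3R$.

For a unit vector $u$ and $s>0$, the points of $\mathcal T$ with $u\cdot(p-p_0)\ge s$ satisfy $|p-p_0-su|^2\le\mathrm{rad}(\mathcal T)^2-s^2$. By minimality, they form at most an $e^{-s^2/\kappa}$ fraction of $\mathcal T$.

Write a uniform element of $\mathcal T$ as $(w_0+w',v_0+v)$, and let $\mathbb E'$ denote its expectation. Put $\sigma=R\sqrt\kappa$. We have shown that every linear form in $(w',v)$ of norm $O(R)$ has $L^3$ norm $O(\sigma)$.

**Step 2: testing the defect.** Separation gives $\mathbb E'|v|^2\ge\delta^2/4$. Define the vector field $Y(z)=\mathbb E'[\bar v\,e^{\mathrm iw'\cdot z}]$. Then
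$$\mathbb E'|v|^2+v_0\cdot\mathbb E'\bar v=\mathbb E'[\bar v\cdot S(w_0+w')]=\mathbb E\big[e^{\mathrm iw_0\cdot z}\big(z\cdot Y-\operatorname{div}Y-\mathrm iw_0\cdot Y\big)\big].$$
By Step 1, the quantities $v_0\cdot\mathbb E'\bar v$, $w_0\cdot Y$ and $|Y|$ are $O(\sigma)$. If $(\tilde w',\tilde v)$ is an independent copy, Hölder's inequality gives
$$|\nabla^jY(z)|^2\le\mathbb E'\big[|\bar v\cdot\tilde v|\,|w'\cdot\tilde w'|^j\big]\lesssim\sigma^{j+1},\qquad j=1,2.$$

Write $Y=\mathbb EY+Az+Y_2$ with $A=\mathbb E\nabla Y$. Two applications of (P) give $\mathbb E|Y_2|^2+\mathbb E|\nabla Y_2|^2\lesssim\sigma^3$. A third gives $\operatorname{Var}(z\cdot Az)\lesssim|A|^2\lesssim\sigma^2$. Now
$$z\cdot Y-\operatorname{div}Y=z\cdot\mathbb EY+(z\cdot Az-\operatorname{tr}A)+(z\cdot Y_2-\operatorname{div}Y_2).$$
The three terms have $L^1$ norms $O(\sigma)$, $O(\sigma)$ and $O(\sqrt d\,\sigma^{3/2})$. Hence $\delta^2\lesssim\sigma+\sqrt d\,\sigma^{3/2}$, which forces $\sigma\gtrsim\delta^2d^{-1/3}$. Since $H=18R^4/\sigma^2$, the result follows. ∎

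### A.2 Teachers satisfying Assumption 2

Apply Proposition 2 with $R=d^{1/400}$ and $\delta=d^{-1/50}/2$. The net has at most $\exp(d^{4/5})$ points $v$, each of norm at most $2R$. By concentration on the sphere, a uniformly random $U$ satisfies $|Uv|\lesssim Rd^{-1/10}$ at all of them, except with probability $\exp(-d^{4/5})$. This implies Assumption 2. The claim for case (I) follows from $\|S(w)\|_1\lesssim|w|^2$.

## B Proofs of Section 3

### B.1 Normal frames

In B.1 and B.2, set
$$R=d^{8\alpha},\qquad\delta=R^{-4n-2}=R^2d^{-1/50},\qquad\beta=R^{-1/4}=d^{-2\alpha}.$$
Call $G\in\mathbb R^{n\times d}$ *normal* if its rows are orthonormal and $|GS(w)|\le\delta$ for all $|w|\le R$. Write $z^G=G^\top G\Gamma+(I-G^\top G)z$.

**Lemma 7.** *Let $G$ be normal, and let $A$ have at most $3n$ rows and $\|A\|\le1$. For some $\epsilon\lessapprox1/R$, there is a coupling with $\mathbb P(|Az-Az^G|>\epsilon)\le\epsilon$ and $\mathbb E|Az-Az^G|\le\epsilon$.*

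*Proof.* The characteristic function $\phi$ of $z$ satisfies $\nabla\phi(w)+w\phi(w)=\mathrm iS(w)$. Let $u$ be in the row space of $G$, let $w$ be orthogonal to that space, and suppose that $|u+w|\le R$. Integrating the derivative of $s\mapsto e^{s^2|u|^2/2}\phi(w+su)$ over $[0,1]$ gives
$$|\phi(w+u)-e^{-|u|^2/2}\phi(w)|\le\delta R .$$

Extend $G$ to a matrix $\bar G$ with at most $4n$ orthonormal rows, whose span contains the rows of $A$. The display says that the characteristic functions of $\bar Gz$ and $\bar Gz^G$ differ by at most $R^{-4n-1}$ on the ball of radius $R$.

Add to each vector an independent Gaussian with covariance $(L/R)^2I$. By Fourier inversion, the resulting densities differ by $O(1/R)$ everywhere. Both have mass $O(e^{-cL^2})$ outside the ball of radius $L$, so their total variation distance is $\lessapprox1/R$. Couple them maximally and remove the added Gaussians. This gives the bound in probability. The bound in mean follows from sub-Gaussian tails. ∎

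The next lemma shows that moving a normal frame by $\beta$ creates a nonlinear regression of size only $\beta^2=R^{-1/2}$.

**Lemma 8.** *Let $G$ be normal. Let $F\in\mathbb R^{n\times d}$ have orthonormal rows and satisfy $\|F(I-G^\top G)\|\le\beta$. Uniformly over $q:\mathbb R^n\to[-1,1]$ in a fixed definable family,*
$$\big|\mathbb E[q(Fz)(I-F^\top F)z]\big|\lessapprox R^{-1/2}\|q(Fz)\|_{L^2}+d^{-10}.$$

*Proof.* Fix a unit vector $h$ with $Fh=0$. For $\mathcal A$ in a definable family of sets, put $p=\mathbb P(Fz\in\mathcal A)$. We first prove
$$|\mathbb E[\mathbf 1_{\mathcal A}(Fz)\,h\cdot z]|\lessapprox R^{-1/2}\sqrt p.\tag{2}$$
By Fact 13, the left side is $O(p\sqrt{\log(e/p)})$. This settles the case $p\le1/R$.

Suppose that $p>1/R$. Put
$$F_1=FG^\top,\qquad K=F_1^{-1}F(I-G^\top G),\qquad Z=G\Gamma,\qquad Y=Kz .$$
The singular values of $F_1$ lie in $[1/2,1]$, we have $\|K\|\le2\beta$, and $Fz^G=F_1(Z+Y)$. Conditioning on $z$ and using Lemma 14, we see that $Fz^G$ is within $\epsilon$ of $\partial\mathcal A$ with probability $O(\epsilon)$. By Lemma 7, replacing $z$ by $z^G$ therefore changes both $p$ and the left side of (2) by $\lessapprox1/R$. This error is acceptable in (2), and $\mathbb P(Fz^G\in\mathcal A)\lessapprox p$.

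Write $h\cdot z^G=h_1\cdot Z+h_2\cdot z$, where $h_1=Gh$ and $h_2=(I-G^\top G)h$. The relation $Fh=0$ reads $h_1=-Kh_2$. With $\mathcal A'=F_1^{-1}\mathcal A$, a Gaussian change of variables gives
$$\mathbb E[\mathbf 1_{\mathcal A}(Fz^G)\,h\cdot z^G]=\mathbb E[\mathbf 1_{\mathcal A'}(Z)\,\mathcal I(Z)],\qquad \mathcal I(u)=\mathbb E\big[(h_1\cdot(u-Y)+h_2\cdot z)\,e^{u\cdot Y-|Y|^2/2}\big].$$
Since $z$ is sub-Gaussian and $\beta$ is small, the exponential equals $1+u\cdot Y$ up to an error of $L^2$ norm $O(\beta^2e^{|u|^2/16})$. Using $|h_1|\le2\beta$, we obtain
$$\mathcal I(u)=h_1\cdot u+u\cdot Kh_2+O(\beta^2e^{|u|^2/8}).$$
The first two terms cancel. By Cauchy–Schwarz, $|\mathbb E[\mathbf 1_{\mathcal A'}(Z)\mathcal I(Z)]|\lesssim\beta^2\,\mathbb P(Z\in\mathcal A')^{1/2}$. The same change of variables and Jensen's inequality give $\mathbb P(Z\in\mathcal A')\le e^{\mathbb E|Y|^2/2}\,\mathbb P(Z+Y\in\mathcal A')\lessapprox p$. This proves (2).

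Finally, write $q=\int_0^1(\mathbf 1_{\{q>s\}}-\mathbf 1_{\{q<-s\}})\,ds$. Apply (2) to each level set, and integrate the bound $\mathbb P(|q|>s)^{1/2}\le\min(1,\|q\|_{L^2}/s)$. ∎

### B.2 Proof of Theorem 4

Let $\mathbb E_t$ denote expectation given the initialization and the samples before time $t$.

**Step 1: motion of the row space.** We construct matrices $Q_t$ with orthonormal rows such that $W_\perp^t=K_tQ_t$, with $K_t$ invertible. The initial frame $Q_0=(W^0_\perp W^{0\top}_\perp)^{-1/2}W^0_\perp$ is uniformly distributed in $\ker U$.

Dropping the index $t$, put
$$z_\perp=(I-P)z,\quad\tau=|z_\perp|,\quad\gamma=\frac{\eta\,K^{-1}\nabla_h\varphi}{1-\eta\lambda},\quad\Delta=(1-\gamma\cdot Qz)^2+\tau^2|\gamma|^2 .$$
The SGD step is
$$W_\perp^{+}=(1-\eta\lambda)K\big[(I-\gamma(Qz)^\top)Q-\gamma z_\perp^\top\big].$$
By the matrix determinant lemma, it multiplies $\det(W_\perp W_\perp^\top)$ by $(1-\eta\lambda)^{2m}\Delta$.

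Suppose that $\tau>0$. Within the span of $z_\perp$ and the rows of $Q$, the new row space is the orthogonal complement of $\tau Q^\top\gamma+(1-\gamma\cdot Qz)z_\perp/\tau$. Direct multiplication shows that an orthonormal frame for it is
$$Q^+=MQ+\rho z_\perp^\top/\tau,\qquad\rho=-\operatorname{sgn}(1-\gamma\cdot Qz)\frac{\tau\gamma}{\sqrt\Delta},\qquad M=(I-\rho\rho^\top)^{1/2},\tag{3}$$
with $\operatorname{sgn}0=1$. Note that $|\rho|\le1$, $\|M\|\le1$ and $\|I-M\|\le|\rho|^2$.

**Step 2: a bound on the total rotation.** We have
$$1\le|1-\gamma\cdot Qz|+|\gamma||Qz|=\sqrt\Delta\Big(\sqrt{1-|\rho|^2}+\frac{|\rho||Qz|}{\tau}\Big).$$
Taking logarithms gives
$$\log\Delta\ge|\rho|^2-2|\rho||Qz|/\tau\ge\tfrac12|\rho|^2-2|Qz|^2/\tau^2.\tag{4}$$

Call a sample *regular* if $|Pz|\le L$ and $\big||z|-\sqrt d\big|\le L^2$. For a regular sample, obtain $\bar\rho$ by rounding $\sqrt d\rho/\tau$ toward zero to the grid $d^{-10}\mathbb Z^m$. Call the sample *good* if it is regular and the conditional probability of a regular sample with this value of $\bar\rho$ is at least $d^{-10m-20}$. There are $O(d^{10m})$ possible values. By Fact 13, a sample is bad with conditional probability $O(d^{-20})$.

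With probability $1-e^{-cd}$, we have $\det(W^0_\perp W^{0\top}_\perp)\ge2^{-m}$. Suppose also that all samples before $t$ are good and that $\|W_\perp^t\|\le\exp(d^\alpha)$. Summing (4) then yields
$$\sum_{s<t}|\rho_s|^2\le B-1,\qquad B:=Cd^\alpha L^2 .$$

We now freeze the process, by setting $\rho_t=\bar\rho_t=0$ and $M_t=I$, from the first bad sample on. We also freeze it once the displayed sum exceeds $B-1$. For the frozen process, $\sum_s|\rho_s|^2\le B$ always holds. Outside an event of probability $O(d^{-18})$, it agrees with the true process at all times covered by the theorem.

**Step 3: the noise part.** Let $\bar z_t=\mathbb E_t[z_{\perp,t}\mid\bar\rho_t]$ and $\xi_t=z_{\perp,t}-\bar z_t$. Condition on the past and on a nonzero value of $\bar\rho_t$. By Fact 13, $|\bar z_t|\lesssim\sqrt L$, and $\xi_t$ is centered and $C\sqrt L$-sub-Gaussian. Define
$$G_0=Q_0,\qquad G_{t+1}=M_tG_t+\bar\rho_t\xi_t^\top/\sqrt d .$$
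We claim that for any fixed finite set $\mathcal V'$ of unit vectors, with probability $1-O(d^{-10})$,
$$\max_{t\le T,\,v\in\mathcal V'}|G_tv|\lesssim\sqrt{L\log|\mathcal V'|/d}+d^{-1/5}.\tag{5}$$

The contribution of $Q_0$ satisfies this bound by concentration on the sphere. For deterministic vectors $\psi_s\in\mathbb R^m$, a unit vector $v$, and $V,u>0$, the exponential supermartingale gives
$$\mathbb P\Big(\Big|\sum_s(\psi_s\cdot\bar\rho_s)(\xi_s\cdot v)\Big|>C\sqrt{LVu},\ \ \sum_s(\psi_s\cdot\bar\rho_s)^2\le V\Big)\le2e^{-u}.\tag{6}$$
Put $\kappa=d^{-1/2}$. Take $u=Cd$ in (6), and apply a union bound over time intervals, coordinates of $\bar\rho$ and a $1/2$-net of the sphere. With probability $1-e^{-d}$,
$$\Big|\sum_{s\in J}\bar\rho_s\xi_s^\top\Big|\lesssim\sqrt{L\kappa d}\quad\text{for every interval $J$ with }\sum_{s\in J}|\rho_s|^2\le\kappa.\tag{7}$$

Apart from the contribution of $Q_0$, a row of $G_t$ equals $d^{-1/2}\sum_{s<t}(\psi_s\cdot\bar\rho_s)\xi_s^\top$. Here $\psi_{t-1}$ is a coordinate vector and $\psi_{s-1}=M_s\psi_s$. These weights depend on the future, but they always satisfy
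$$|\psi_s-\psi_{s-1}|\le|\rho_s|^2,\qquad\sum_s(\psi_s\cdot\rho_s)^2=\sum_s(|\psi_s|^2-|\psi_{s-1}|^2)\le1 .$$

Split $\{0,\dots,t-1\}$ greedily into at most $1+B/\kappa$ intervals, on each of which the sum of $|\rho_s|^2$ without the first index is at most $\kappa$. On each interval, let $\bar\psi_s$ be the first value of $\psi$, rounded to the grid. Set $\bar\psi_s=0$ for $s\ge t$. Summation by parts and (7) show that replacing $\psi$ by $\bar\psi$ changes the row by
$$O\big((B/\kappa)\cdot\kappa\sqrt{L\kappa}+Td^{-10}\big)=O(B\sqrt L\,d^{-1/4}).$$

Moreover, $\sum_s(\bar\psi_s\cdot\bar\rho_s)^2\lesssim1+\kappa^2B\lesssim1$. The sequence $\bar\psi$ belongs to a deterministic set of $\exp(CBL\sqrt d)$ sequences. Apply (6) to all of them and to all $v\in\mathcal V'$, with $u=\log|\mathcal V'|+C'BL\sqrt d$. Since $BL\le d^{1/20}$, this proves (5).

We use (5) for $\mathcal V$, and for the normalized real and imaginary parts of a $\delta/16$-net of $\{S(w):|w|\le R\}$. By Proposition 2, the logarithm of the size of this net is $O(d^{4/50+2/3})$, which is at most $d^{3/4}$. Consequently, whenever $\|G_t\|\le2$,
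$$|G_tS(w)|\le\delta/8+CR\sqrt L\,d^{-1/8}\le\delta/4\qquad(|w|\le R).\tag{8}$$

**Step 4: the drift part.** The difference $E_t=Q_t-G_t$ satisfies $E_0=0$ and
$$E_{t+1}=M_tE_t+\bar\rho_t\bar z_t^\top/\sqrt d+O(d^{-10}).$$
Let $D_t=\mathbb E_t[\bar\rho_tz_{\perp,t}^\top]/\sqrt d$. The martingale $Z_t=\sum_{s<t}(\bar\rho_s\bar z_s^\top/\sqrt d-D_s)$ satisfies $\mathbb E\max_t|Z_t|^2\lesssim LB/d$. Summation by parts and Markov's inequality give, with probability $1-O(d^{-1/4})$ and for all $t\le T$,
$$|E_t|\le\sum_{s<t}|D_s|+(1+B)\max_s|Z_s|+CTd^{-10}\le\sum_{s<t}|D_s|+d^{-1/4}.\tag{9}$$
With probability $1-d^{-\alpha}$, we also have $\sum_s\mathbb E_s|\rho_s|^2\le Bd^\alpha$. On these events we prove by induction that $|E_t|\le\beta$.

Suppose that $|E_s|\le\beta$ at an unfrozen time $s$. Stack $U$ and $Q_s$ to form $F$. Stack $U$ and $G_s$ to form $\tilde F$, and let $\hat G=(\tilde F\tilde F^\top)^{-1/2}\tilde F$. By (8) and Assumption 2, $\hat G$ is normal. Also $\|F(I-\hat G^\top\hat G)\|\le\|F-\tilde F\|\le\beta$.

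Let $\rho^\circ$ be the vector $\rho$ of (3) with $\tau$ replaced by $\sqrt d$ everywhere. On good samples, $\rho^\circ=(1+O(L^2/\sqrt d))\rho$. Hence, in conditional $L^2$,
$$\|\bar\rho_s-\rho^\circ\|_{L^2}\lesssim L^2d^{-1/2}\|\rho_s\|_{L^2}+d^{-10}.$$
Given the past and $\omega_s$, both $Wx+b$ and $Uz$ are affine functions of $Fz$. Each coordinate of $\rho^\circ$ is therefore a function of $Fz$ from a single definable family, in which $d$ is one of finitely many real parameters.

Apply Lemma 8 to $\rho^\circ$ and average over $\omega_s$. Treat $\bar\rho_s-\rho^\circ$ with Bessel's inequality $|\mathbb E[Xz_\perp]|\le\|X\|_{L^2}$. This gives
$$|D_s|\lessapprox(dR)^{-1/2}(\mathbb E_s|\rho_s|^2)^{1/2}+d^{-10}.$$
At frozen times $D_s=0$. By Cauchy–Schwarz,
$$\sum_{s<t}|D_s|\lessapprox\Big(\frac{T\,Bd^\alpha}{dR}\Big)^{1/2}+d^{-8}\lessapprox R^{-1/2}d^{3\alpha/2}=R^{-5/16}.$$
This is $o(\beta)$, so (9) closes the induction.

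Part (b) follows from (5) and $|E_t|\le\beta$. Part (a) follows from Lemma 7 for $\hat G$, because $\|\hat G^\top\hat G-P_t\|\lesssim\beta$. ∎

### B.3 Proof of Theorem 3

Choose a constant $K_0$ such that $\mathcal R(\theta^0)\le K_0$ with probability $1-e^{-cd}$. Let $\mathcal K=\{\mathcal R\le K_0+1\}$. Since $\varphi\ge0$, the $1$-neighborhood of $\mathcal K$ lies in a convex set $\mathcal D=\{|W|^2+|a|^2\le C\}$.

Differentiating $\ell$ in a unit direction $\dot\theta=(\dot W,\dot b,\dot a)$ produces a factor of order $1+|\dot Wx|$, whose moments are bounded. Taking a full gradient produces a factor of order $1+|x|$. By Assumption 3, on $\mathcal D$ the first three derivatives of $\mathcal R$ are thus bounded in operator norm, and
$$\begin{aligned}\mathbb E|\nabla\ell(\theta)|^2&\lesssim d,&\mathbb E|\nabla\ell(\theta)-\nabla\ell(\theta')|^2&\lesssim d|\theta-\theta'|^2,\\ \mathbb E\langle\nabla\ell(\theta),\dot\theta\rangle^2&\lesssim1,&\mathbb E\langle\nabla\ell(\theta)-\nabla\ell(\theta'),\dot\theta\rangle^2&\lesssim|\theta-\theta'|^2.\end{aligned}\tag{10}$$
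These bounds and the next lemma use neither (P) nor (I).

**Lemma 9 (Descent).** *Suppose that $\mathcal R(\theta^0)\le K_0$ and $0<\delta\le1$. With probability at least $1-C\eta^2dT/\delta^2$, the first $T$ steps have length at most $\delta$, and*
$$\mathcal R(\theta^t)+\eta\sum_{s\le j<t}|\nabla\mathcal R(\theta^j)|^2\le\mathcal R(\theta^s)+\delta\qquad\text{for all }s\le t\le T.$$

*Proof.* Stop at the first exit from $\mathcal K$. By (10), the sum of the squared step lengths has mean $O(\eta^2dT)$. By Doob's inequality, so does the squared maximum of the martingale $\eta\sum_j\langle\nabla\mathcal R(\theta^j),\nabla\ell(\theta^j)-\nabla\mathcal R(\theta^j)\rangle$. With the stated probability, the sum is at most $c\delta^2$ and the martingale is at most $\delta/3$ in absolute value. Taylor's theorem on $\mathcal D$ then gives the inequality up to and including the exit time. Taking $s=0$ shows that no exit occurs. ∎

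Fix $r=c_1\varepsilon/L$, where $c_1$ is a small constant chosen below. Then $r\ge d^{-\alpha}$. Let $j_0=\lfloor c_2r^2d/L^2\rfloor$ for a small constant $c_2$. In Theorem 4, take $\mathcal V$ to be a union of $1/2$-nets of the unit spheres of all $j_0$-dimensional coordinate subspaces, so that $\log|\mathcal V|\lesssim j_0L$.

Call $\theta\in\mathcal K$ *typical* if conclusions (a) and (b) of Theorem 4 hold at $\theta$. In the next three lemmas, $\theta$ is typical, $\|W_\perp\|>\varepsilon$, and $e$ is a top right singular vector of $W_\perp$. Put
$$H=\nabla^2\mathcal R(\theta),\qquad v=(0,\,W_\perp e,\,0).$$
Thus $v$ is a displacement of the biases, and $|v|>\varepsilon$.

**Lemma 10 (Approximate Stein identity).**
$$\big|\mathbb E[(e\cdot z)\nabla\ell(\theta)]-Hv\big|\le|\nabla\mathcal R(\theta)|+d^{-\alpha},\qquad\langle v,Hv\rangle\le-\lambda|v|^2+\big(2|\nabla\mathcal R(\theta)|+d^{-\alpha}\big)|v| .$$

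*Proof.* For a unit direction $\dot\theta$, let $\Psi(z)=\mathbb E_\omega\langle\nabla\ell(\theta),\dot\theta\rangle$ and $\Theta=(e\cdot z)\Psi-\partial_e\Psi$. Stack $e^\top$, $U$, $W_z$ and $\dot W_z$ into a matrix $A$. It has at most $3n$ rows and bounded norm. The function $\Theta$ depends only on $Az$, and has gradient $O(1+|Az|^2)$ in that variable.

If $z$ is replaced by $P\Gamma+(I-P)z$, the coordinate along $e$ becomes an independent standard Gaussian. Then $\Theta$ has mean zero by Stein's lemma. By (a) and sub-Gaussian tails, $|\mathbb E\Theta(z)|\lessapprox d^{-2\alpha}$.

Since $Ue=0$, moving $z$ along $e$ leaves the label fixed and moves the preactivation along $W_\perp e$. Since the biases are unpenalized,
$$\mathbb E\,\partial_e\Psi=\langle Hv,\dot\theta\rangle+\nabla_b\mathcal R\cdot\dot W_ze .$$
This proves the first bound. The second follows from the first and the identity
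$$\langle v,\mathbb E[(e\cdot z)\nabla\ell]\rangle=W_\perp e\cdot\big((\nabla_{W_z}\mathcal R)e-\lambda W_\perp e\big).\qquad∎$$

**Lemma 11 (Tilting the inputs).** *There is a centered function $\chi(z)$ with $\|\chi-e\cdot z\|_{L^2}\le r$ and the following property. For $0<\zeta\le1/(4L\sqrt d)$, the vector $z$ can be coupled with a vector $z'$ whose law has density $1+\zeta\chi$ relative to that of $z$, so that*
$$\mathbb E|\nabla\ell(\theta';z',\omega)-\nabla\ell(\theta';z,\omega)|^2\lesssim d\kappa\zeta^2\qquad\text{for all }\theta'\in\mathcal D .$$
*Here $\kappa=1$ in case (P), and $\kappa=L/(r\zeta\sqrt d)$ in case (I), provided that $\zeta\ge d^{-2}$.*

*Proof.* We first construct a coupling with $\mathbb E|A(z'-z)|^2\lesssim\kappa\zeta^2|A|^2$ for every matrix $A$.

In case (P), obtain $\chi$ by clipping $e\cdot z$ to $[-L,L]$ and centering. Lemma 15 gives $\mathbb E|z'-z|^2\lesssim\zeta^2$.

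In case (I), obtain $e'$ from $e$ by setting its $j_0$ largest coordinates in absolute value to zero. By (b), $|e-e'|\le C(L\sqrt{j_0/d}+d^{-2\alpha})\le r/2$. Also $\|e'\|_\infty\le j_0^{-1/2}\lesssim L/(r\sqrt d)$. Let $\chi_i$ be $z_i$ clipped to $[-L,L]$ and centered, and let $\chi=\sum_ie_i'\chi_i$.

Choose an index $i$ with probability $|e'_i|/\|e'\|_1$. Tilt coordinate $i$ alone by the factor $1+\zeta\|e'\|_1\operatorname{sgn}(e_i')\chi_i$, using a maximal coupling. The resulting mixture has density $1+\zeta\chi$. Given $i$,
$$\mathbb E(z_i'-z_i)^2\le2\zeta\|e'\|_1\,\mathbb E[z_i^2|\chi_i|]\lesssim\zeta\|e'\|_1 .$$
Thus $\mathbb E|A(z'-z)|^2\lesssim\zeta\|e'\|_\infty|A|^2$, as required.

In both cases, the gradient difference is at most a polynomial in $|\omega|$ times
$$|z'-z|+(1+|z|)\big(|W'_z(z'-z)|+|U(z'-z)|\big).$$
On the event $|z|\le C\sqrt d$, apply the coupling bound with $A=I$, $W'_z$ and $U$. By Fact 13, the complementary event contributes $O(e^{-cd})$. ∎

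**Lemma 12 (Escape).** *Suppose that $\eta\ge d^{-2}$ satisfies the bound in Theorem 3. There is a deterministic $N\asymp L/\eta$ such that SGD started at $\theta_0=\theta$ satisfies, with probability at least $1/4$,*
$$\max\Big\{|\nabla\mathcal R(\theta_0)|^2,\ \frac1N\sum_{j<N}|\nabla\mathcal R(\theta_j)|^2\Big\}\gtrsim\frac{\varepsilon^2}{L^4}.\tag{11}$$

*Proof.* We may assume that $|\nabla\mathcal R(\theta)|\le r$. Lemma 10 then gives $\langle v,Hv\rangle\le-\lambda|v|^2/2$. Let $\Lambda$ be a constant bounding $\|\nabla^2\mathcal R\|$ on $\mathcal D$. For a large constant $C_1$, set
$$J=\lceil C_1L\rceil,\qquad N=J\lfloor1/(\eta\Lambda)\rfloor,\qquad\zeta=\frac1{20\sqrt N}\asymp\sqrt{\eta/L}.$$
This value of $\zeta$ is admissible in Lemma 11.

Start a second run $\theta'_j$ at $\theta$, driven by the coupled tilted samples. Since $\mathbb E\chi^2\le4$, the $\chi^2$-divergence between the two sequences of $N$ samples is at most $(1+4\zeta^2)^N-1$. The laws of the two runs are therefore within $1/10$ in total variation.

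Suppose that both runs are within $r$ of $\theta$ at time $j$. By (10) and Lemmas 10 and 11, the difference of their stochastic gradients has conditional mean
$$\nabla\mathcal R(\theta_j')-\nabla\mathcal R(\theta_j)+\zeta\,\mathbb E[\chi\nabla\ell(\theta_j')]=H(\theta_j'-\theta_j+\zeta v)+O\big(r|\theta_j'-\theta_j|+r\zeta\big).$$
Its conditional second moment is $O(d|\theta_j'-\theta_j|^2+d\kappa\zeta^2)$. Hence $X_j=v+(\theta_j'-\theta_j)/\zeta$ satisfies the recursion of Lemma 16 with
$$\epsilon\lesssim\big(r+\sqrt{\eta d\kappa}\big)/\varepsilon .$$
Once either run leaves the ball, we continue $X_j$ by the recursion without error terms.

In case (P), $\eta d\kappa\le c\varepsilon^2/L^3$. In case (I),
$$\eta d\kappa\asymp\sqrt{\eta d}\,L^{5/2}/(c_1\varepsilon)\le\sqrt c\,\varepsilon^2/(c_1L^2).$$
Choosing $c_1$ small, and then $c$ small, makes $\epsilon J$ as small as we wish. Lemma 16 then gives $|X_N|\ge(1+\lambda/(8\Lambda))^J|v|$ with probability at least $9/10$.

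If neither run leaves the ball by time $N$, then $|X_N|\le|v|+2r/\zeta\le(1+40\sqrt N)|v|$. Since $N\lesssim Jd^2$, these two bounds are incompatible when $C_1$ is large. The exit probabilities of the two runs thus sum to at least $9/10$, and they differ by at most $1/10$. So the original run exits with probability at least $2/5$.

Until its exit, its accumulated gradient noise exceeds $r/2$ with probability $O(\eta^2Nd/r^2)=O(c/c_1^2)$, by Doob's inequality. We make this at most $1/10$. With probability at least $3/10$, therefore, $\eta\sum_{j<N}|\nabla\mathcal R(\theta_j)|\ge r/2$. Cauchy–Schwarz and $\eta N\asymp L$ give (11). ∎

*Proof of Theorem 3.* We may assume that $\eta T\ge L^4$, since otherwise (1) is trivial. Then $\eta\ge d^{-2}$ and $N\le T$.

Let $\Omega$ be the event on which $\mathcal R(\theta^0)\le K_0$ and the conclusions of Lemma 9 (with $\delta=1$) and Theorem 4 hold for the horizon $2T$. Then $\mathbb P(\Omega^c)\lesssim\eta^2dT+d^{-\alpha}$. On $\Omega$, all iterates lie in $\mathcal K$. They are therefore all typical, and $\sum_{j<2T}|\nabla\mathcal R(\theta^j)|^2\lesssim1/\eta$.

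Call $t<T$ *active* if (11) holds for the window starting at $t$. On $\Omega$, there are $O(L^4/(\varepsilon^2\eta))$ active times. By Lemma 12 and the Markov property,
$$\mathbb P(\|W_\perp^t\|>\varepsilon)\le\mathbb P(\Omega^c)+4\,\mathbb P(t\text{ active})\le5\,\mathbb P(\Omega^c)+4\,\mathbb P(\{t\text{ active}\}\cap\Omega).$$
Averaging over $t<T$ gives (1). ∎

## C Proofs of Section 4

Work on the event where $\|W_\perp^{t_*}\|\le\varepsilon$ and the conclusion of Lemma 9 holds. There, $\mathcal R(\theta^{t_*})\le\min_{s\le t_*}\mathcal R(\theta^s)+\delta$. Truncating the singular values of $W$ keeps $\theta$ in $\mathcal D$, where $\mathcal R$ is $C$-Lipschitz.

The projection of $W^{t_*}$ onto $\mathbb S$ has rank at most $\bar k$. The best approximation of that rank is thus within $\sqrt m\,\varepsilon$ of $W^{t_*}$. This proves Corollary 5.

For Corollary 6, let $\sigma$ be the $\bar k$-th singular value of $W^{t_*}$. Truncation to rank $\bar k-1$ moves $W^{t_*}$ by at most $\sqrt m\,\sigma$ and raises $\mathcal R$ by at least $\delta$. Hence $\sigma\gtrsim\delta$. A unit vector in the top singular space has the form $(W^{t_*})^\top u$ with $|u|\le1/\sigma$. Its component outside $\mathbb S$ has norm at most $\varepsilon/\sigma$. ∎

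## D Examples: Proof of Proposition 1

In both examples the label is constant and there are no deeper parameters.

*Part 1.* Let $\varphi(h)=(\sigma(h)-1)^2/4$, where $\sigma$ is a bounded $C^3$ piecewise polynomial equal to $h^2$ on $[-2,2]$. Consider the point $\theta^0$ with $W=(\sqrt{1-\lambda},0,\dots,0)$ and $b=0$. There $h=\pm\sqrt{1-\lambda}$, so $\varphi'(h)=-\lambda h$ and $\varphi''(h)=2-3\lambda$. Hence $\nabla\mathcal R=0$ and $\nabla^2\mathcal R\succeq I/2$.

The third derivative is bounded, so $\mathcal R(\theta)\ge\mathcal R(\theta^0)+|\theta-\theta^0|^2/8$ on a ball of constant radius at most $1/5$. Lemma 9, with a small constant $\delta$, keeps SGD in this ball.

*Part 2.* Let $z$ equal $0$ or $\sqrt2\,\Gamma$ with equal probabilities. Then $\mathcal R=\Psi(|W|,b)$, where
$$\Psi(s,b)=\tfrac12\varphi(b)+\tfrac12\mathbb E\varphi(b+\sqrt2\,s\Gamma_1)+\tfrac\lambda2s^2 .$$
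Take $\varphi$ even, so that $\Psi_b=\Psi_{sb}=0$ at $(1,0)$.

At that point, $\Psi_s-\lambda$ and $\Psi_{ss}-\lambda$ are integrals of $\varphi$ against a Gaussian density times even polynomials of degrees two and four. The quantity $\Psi_{bb}$ is a similar integral plus $\varphi''(0)/2$. These three functionals are linearly independent on even, compactly supported $C^3$ piecewise polynomials. We can therefore arrange $\Psi_s=0$ and $\Psi_{ss}=\Psi_{bb}=1$, and add a constant to make $\varphi$ positive. This is the square loss for the activation $\sqrt{2\varphi}$ and the label $0$.

The function $\Psi$ does not depend on $d$ and has a nondegenerate local minimum at $(1,0)$. With $b^0=0$, the point $(|W^0|,b^0)$ lies in any fixed neighborhood of $(1,0)$ with probability $1-e^{-cd}$. Lemma 9 applies as before. ∎

## E Auxiliary Lemmas

**Fact 13.** *Under Assumption 1, the following hold.*

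1. *Conditionally on any event of probability $p$, every unit linear form in $z$ has sub-Gaussian norm $O(\sqrt{\log(e/p)})$.*
2. *$\mathbb P(|z|>C\sqrt d)\le e^{-d}$.*
3. *$\mathbb P\big(\big||z|-\sqrt d\big|>L^2\big)\lesssim e^{-cL^2}$.*

The first follows by dividing the tail bound by $p$, and the second by a net argument. The third is [Ver18, Thm. 3.1.1] in case (I). In case (P), it is exponential concentration under a Poincaré inequality [Led01, Sec. 3.1].

The next bound is standard in tame geometry [YC04].

**Lemma 14.** *Let $\mathcal A\subset\mathbb R^n$ range over a definable family. Let $X$ be Gaussian, with any mean and with covariance between $I/4$ and $I$. Then $\mathbb P(\operatorname{dist}(X,\partial\mathcal A)\le\epsilon)\lesssim\epsilon$.*

*Proof.* The boundary $\partial\mathcal A$ is a null set, and its intersection with any affine subspace has a uniformly bounded number of connected components [vdD98, Chs. 3–4]. Let $\epsilon\le1$, and take a grid of mesh $\epsilon$ with no vertex on $\partial\mathcal A$.

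If a cell meets $\partial\mathcal A$, take a face of minimal dimension $j\ge1$ that does. This face contains a whole component of the intersection of $\partial\mathcal A$ with the face's affine hull. Only $O(\epsilon^{j-n})$ such hulls pass near a given unit cube. Hence $O(\epsilon^{1-n})$ cells near the cube meet $\partial\mathcal A$, and the $\epsilon$-neighborhood of $\partial\mathcal A$ has volume $O(\epsilon)$ in the cube. Sum over unit cubes against the Gaussian density. ∎

The next inequality is known; see [Liu20].

**Lemma 15.** *Let $\pi$ satisfy (P), and let $u$ be centered under $\pi$ with $|u|\le1/2$. Then $\mathcal W_2^2(\pi,(1+u)\pi)\le2\nu^2\|u\|_{L^2(\pi)}^2$.*

*Proof.* Convolving both laws with $\mathcal N(0,\sigma^2I)$ adds at most $\sigma^2$ to $\nu^2$ and replaces $u$ by a conditional expectation. Letting $\sigma\to0$ at the end, we may assume that $\pi$ has a density.

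For bounded Lipschitz $f$, the function $f_s(x)=\inf_y\{f(y)+|x-y|^2/(2s)\}$ satisfies $\partial_sf_s=-|\nabla f_s|^2/2$ almost everywhere. Therefore
$$\frac d{ds}\int f_s(1+su)\,d\pi\le\nu\|u\|_{L^2}\|\nabla f_s\|_{L^2}-\tfrac14\|\nabla f_s\|_{L^2}^2\le\nu^2\|u\|^2_{L^2}.$$
Integrate over $[0,1]$ and apply Kantorovich duality. ∎

The last lemma is a noisy, discrete form of the log-convexity method of [AN63]. It needs no spectral gap.

**Lemma 16.** *Let $H$ be symmetric with $\|H\|\le\Lambda$ and $\eta\Lambda\le1/2$. Let $v\neq0$ satisfy $\langle v,Hv\rangle\le-\lambda|v|^2/2$. Suppose that $X_0=v$ and*
$$X_{j+1}=(I-\eta H)X_j+\eta(p_j+\xi_j),$$
*where $p_j$ is known at time $j$, $\mathbb E_j\xi_j=0$, and for some $\epsilon\le1$,*
$$|p_j|^2+\eta\,\mathbb E_j|\xi_j|^2\le\epsilon^2(|X_j|+|v|)^2 .$$
*Let $q=\lfloor1/(\eta\Lambda)\rfloor$. Then $|X_{Jq}|\ge(1+\lambda/(8\Lambda))^J|v|$ with probability at least $1-C\epsilon J$.*

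*Proof.* Put $A=(I-\eta H)^q$, so that $\|A\|\le3$. Let $x_i=X_{iq}$ and
$$\epsilon_i=\frac{|x_{i+1}-Ax_i|}{|x_i|+|v|}.$$
We have $\mathbb E_j|X_{j+1}|^2\le|X_j|^2+C\eta(|X_j|^2+|v|^2)$. Throughout block $i$, the conditional second moments are therefore $O(|x_i|^2+|v|^2)$. Expanding the recursion over the block gives $\mathbb E\epsilon_i\lesssim\epsilon$. Let $c_0=\lambda/(4\Lambda)$. By Markov's inequality, $\sum_{i<J}\epsilon_i\le c_0/24$ with probability at least $1-C\epsilon J$.

The growth ratio $\Phi(x)=|Ax|/|x|$ has three properties:

- $\Phi(v)\ge(1+\eta\lambda/2)^q\ge1+c_0$, by Jensen's inequality.
- $\Phi(Ax)\ge\Phi(x)$, since $|Ax|^2\le|x|\,|A^2x|$.
- $|\Phi(x)-\Phi(x')|\le6|x-x'|/|x|$.

If $|x_i|\ge|v|$ and $\Phi(x_i)\ge1$, they imply
$$\Phi(x_{i+1})\ge\Phi(x_i)-12\epsilon_i,\qquad|x_{i+1}|\ge(\Phi(x_i)-2\epsilon_i)|x_i| .$$
By induction, $|x_{i+1}|\ge(1+c_0-12\sum_{l\le i}\epsilon_l)|x_i|\ge(1+c_0/2)|x_i|$ for all $i<J$. ∎
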